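# How far can an Interfix-Graph be compressed? Bounds on the smallest Monoid consistent with a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Dieck and Verwer proposed to infer syntactic monoids by merging the states of an interfix-graph. This structure can be quadratically larger than a prefix tree. We ask how much of the excess a perfect learner could remove, and bound the size of the smallest monoid consistent with a binary sample. There are samples with a prefix tree of $P$ states for which every consistent monoid, and every outcome of state merging, has size $\Omega(P^{3/2})$. There are also samples of size $N$ for which every consistent star-free language has a syntactic monoid of size $\Omega(N^{4/3})$, although pairwise conflicts between interfixes never certify more than $N+1$ elements. For $5\le s\le\sqrt n$ traces of length at most $n$ with logarithmically many changes of letter, we show that the star-free worst case is $s^2n$, up to logarithmic factors. Finally, any $s$ traces of length at most $n$ are consistent with a star-free language whose monoid has size $O(sn^{7/4}\sqrt{\log (sn)})$, while the interfix-graph can have order $sn^2$ states. For arbitrary traces a gap between the lower and upper bounds remains.

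## 1. Introduction

A learner for deterministic finite automata (**DFA**) never needs a model larger than its data, because the prefix tree is already consistent with the sample. For monoids there is no such obvious guarantee. The method of Dieck and Verwer (2023) starts from the interfix-graph (**IG**), which has one state for every interfix of a trace. For $s$ traces of length $n$ it can have order $sn^2$ states, against at most $sn+1$ for the prefix tree. In their experiments the merged models also stayed large, often around a quarter of the **IG** on the first *stamina* instances. They suggest heuristics designed for monoids as a remedy.

No heuristic can return a consistent monoid smaller than the smallest one that exists. Bounding this optimum is different from bounding the syntactic monoid of a given language, since the learner may classify every unseen word as it likes. We study it both for arbitrary monoids and for aperiodic ones. The latter correspond to star-free languages, one of the original motivations for learning monoids.

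After reviewing earlier work and fixing notation, we prove two lower bounds. The first uses pairs of interfixes that the sample tells apart. The second is the main result. It reasons about long chains of words that are absent from the sample. We then construct small consistent monoids from hash functions. The paper contributes the following, all over a binary alphabet:

- Constructing prefix-closed samples with a prefix tree of $P$ states on which every consistent monoid, and every sequence of merges, keeps at least $P^{3/2}/8$ states, about half of the **IG** (Theorem 4).
- Proving that every consistent *aperiodic* monoid can need $\Omega(N^{4/3})$ elements on a sample of size $N$, and $\Omega(P^{5/3}/\log P)$ in terms of the prefix tree (Theorem 8). Both bounds exceed what pairwise conflicts can show (Lemma 5).
- Determining the aperiodic worst case as $s^2n$, up to logarithmic factors, for $5\le s\le\sqrt n$ traces with logarithmically many runs (Corollary 11).
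- Building in polynomial time, for every sample, a consistent aperiodic monoid with $O(sn^{7/4}\sqrt{\log(sn)})$ elements (Theorem 13).

### 1.1. Related Work

The syntactic monoid of a fixed language can be exponentially larger than its minimal **DFA** (Holzer and König, 2004). This does not constrain a learner that may choose another consistent language. Work on smallest consistent automata has mostly concerned the hardness of finding them (Gold, 1978; Pitt and Warmuth, 1993; Dumitru et al., 2026). Sets of pairwise conflicting states are a standard tool in that area (Heule and Verwer, 2010), and Section 3.1 uses their two-sided version.

A sample of two traces gives the separating words problem. Robson (1996) separates two words of length $n$ by a permutation automaton with $O(\sqrt n)$ states. Recent preprints show that $O(n^{1/4}\log^8 n)$ **DFA** states suffice (Bathie, 2026) and that $\exp(c\sqrt{\log n})$ can be necessary (Xu and Regan, 2026). The lower bound carries over to monoids, but is far below the size of the sample. The upper bounds count states and not monoid elements. We know of no earlier superlinear lower bound for the smallest consistent monoid, aperiodic or not, and of no general upper bound polynomially below $sn^2$.

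Several ingredients are classical. Keeping the interfixes of some words distinct is the Rees quotient construction (Perkins, 1969), and our hash functions are polynomial fingerprints in the manner of Karp and Rabin (1987). The slopes in Lemma 7 imitate the relation $a^db=ba^e$ of Baumslag and Solitar (1962). Comparing $f(x)$ with $f(x^p)$ through a resultant, as in Appendix A, is an idea of Dobrowolski (1979).

## 2. Definitions and Notation

The alphabet is $\Sigma=\{a,b\}$. A word $u$ is an *interfix* of $w$ if $w=pup'$ for some words $p,p'$. A *run* is a maximal block of equal letters. Logarithms are natural unless a base is shown.

**Definition 1 (Sample)** *A sample $D$ consists of disjoint finite sets $D^+,D^-\subseteq\Sigma^*$ of positive and negative traces. Its size is $N=\sum_{w\in D}(|w|+1)$. We write $P$ for the number of distinct prefixes of traces and $I$ for the number of distinct interfixes.*

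Thus $P\le N$ counts the states of the prefix tree and $I$ those of the **IG**. Throughout, $s\ge2$ bounds the number of traces and $n\ge2$ their length.

**Definition 2 (Consistent Monoid)** *A finite monoid $M$ is consistent with $D$ if some morphism $\psi:\Sigma^*\to M$ satisfies $\psi(D^+)\cap\psi(D^-)=\emptyset$. It is aperiodic if there is an $\omega$ with $x^\omega=x^{\omega+1}$ for all $x\in M$. We write $\mathrm{mon}(D)$ for the least size of a consistent monoid and $\mathrm{ap}(D)$ for the least size of a consistent aperiodic monoid.*

The syntactic monoid of a language divides every monoid that recognises it. So $\mathrm{mon}(D)$ is the least size of the syntactic monoid of a language that contains $D^+$ and avoids $D^-$. A regular language is star-free exactly when its syntactic monoid is aperiodic (Schützenberger, 1965). So $\mathrm{ap}(D)$ is the same minimum over star-free languages.

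**Definition 3 (Merge Partition, Conflict)** *A merge partition is a partition of the interfixes of $D$ with two properties.*

- *No block contains both a positive and a negative trace.*
- *If $u,v$ share a block and $\sigma\in\Sigma$, then $u\sigma,v\sigma$ share a block whenever both are interfixes, and likewise $\sigma u,\sigma v$.*

*Two words $u,v$ conflict if, for some $p,p'$, the words $pup'$ and $pvp'$ are traces with opposite labels.*

At every stage of state merging on an **IG**, the states form a merge partition. Conversely, merging two states within a block of a merge partition forces only merges within blocks. Hence every merge partition is reached by some sequence of admissible merges.

Grouping interfixes by their value in a consistent monoid gives a merge partition. Our upper bounds therefore also bound the result of the best merge order. Conflicting words lie in different blocks of every merge partition, as one sees by attaching $p$ and $p'$ one letter at a time.

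## 3. Lower bounds

### 3.1. Conflicting Interfixes

The first construction attaches $2m$ short branches to one long path. The branching points are placed so that every distance up to $m^2$ occurs between a positive and a negative branch.

**Theorem 4 (Incompressible Interfix-Graphs)** *For every $m\ge2$ there is a prefix-closed sample with $P\le4m^2$ and $I=2m^3+2m^2+2$ that has $m^3+m^2$ pairwise conflicting interfixes. Hence every consistent monoid and every merge partition has size at least $I/2-1\ge P^{3/2}/8$.*

**Proof** Let
$$X^+=\{m^2-\nu:1\le\nu\le m\},\qquad X^-=\{m^2+\mu m:0\le\mu<m\}.$$
The traces are all prefixes of $a^{m^2}b^{m+1}$ and of the words $a^xb^m$ with $x\in X^+\cup X^-$. The positive traces are $a^{m^2}b^{m+1}$ and the words $a^xb^y$ with $x\in X^+$ and $0\le y\le m$. All others are negative. Counting gives
$$P=(2m^2-m+1)+2m^2+1,\qquad I=(2m^2-m+1)(m+1)+(m^2+1).$$

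Take distinct words $a^ib^j$ and $a^{i'}b^{j'}$ with $0\le i\le i'<m^2$ and $0\le j,j'\le m$.

If $i<i'$, write $i'-i=\mu m+\nu$ with $0\le\mu<m$ and $1\le\nu\le m$. Then $m^2-\nu-i\ge m^2-i'>0$. Prepending $a^{m^2-\nu-i}$ gives the positive trace $a^{m^2-\nu}b^j$ and the negative trace $a^{m^2+\mu m}b^{j'}$.

If $i=i'$, assume $j<j'$. Prepending $a^{m^2-i}$ and appending $b^{m+1-j'}$ makes the first word a negative trace and the second a positive one. ■

The exponent $3/2$ is the best that this kind of argument can give.

**Lemma 5 (Limit of Conflicts)** *Any set of pairwise conflicting words has at most $\min(N,P^{3/2})+1$ elements.*

**Proof** Let the set have $c$ elements. An ordered conflicting pair $(u,v)$ is determined by the three prefixes $p,pu,pv$, so $c(c-1)\le P^3$. An unordered pair is determined by a positive trace $w$, a negative trace $w'$ and the lengths $|p|\le|w|$ and $|p'|\le|w'|$. Hence
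$$\binom c2\le\sum_{w\in D^+}\sum_{w'\in D^-}(|w|+1)(|w'|+1)\le N^2/4.$$
The claim follows from these two inequalities. ■

### 3.2. Star-free Languages

For aperiodic monoids both limits of Lemma 5 can be passed. We will show that three traces force a small aperiodic monoid to respect the length of short words $a^iba^j$. A few more traces then force it to record the position of the $b$ as well.

Fix an integer $h\ge2$ and a morphism $\psi:\Sigma^*\to M$. We write $u\equiv v$ for $\psi(u)=\psi(v)$.

**Definition 6 (Shift)** *A shift of a word $w$ is a nonzero vector $(v_1,v_2)\in\mathbb Z^2$ with $|v_1|,|v_2|\le h$ such that for all $x,y\ge h$*
$$a^xwa^y\equiv a^{x+v_1}wa^{y+v_2}\equiv a^{x-v_1}wa^{y-v_2}.$$

In other words, a shift changes the runs on both sides of $w$ without the monoid noticing. If $a^iwa^j\equiv a^{i'}wa^{j'}$ for distinct pairs $(i,j),(i',j')\in\{0,\dots,h\}^2$, then $(i'-i,j'-j)$ is a shift of $w$. So when $|M|<(h+1)^2$, every word has a shift, whether or not it occurs in the sample.

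**Lemma 7 (Shifts preserve Length)** *Let $k=6h$, $t=\lfloor\log_2h\rfloor+1$ and $z=(a^kb)^ta^k$. Suppose that $M$ is aperiodic, $|M|<(h+1)^2$, $az\not\equiv z$ and $za\not\equiv z$. Then every shift of $b$ has the form $(-d,d)$.*

**Proof** Choose $\omega$ with $a^\omega\equiv a^{\omega+1}$. No word equivalent to $z$ begins or ends with $a^\omega$, since this would give $az\equiv z$ or $za\equiv z$.

Take any shift of $b$. Suppose that, up to sign, both its coordinates are nonnegative. Applying it $\omega$ times at the first or the last $b$ of $z$ would then produce such a word. So up to sign the shift is $(-d,e)$ with $d,e\ge1$. We must show $d=e$.

*Step 1: only finitely many words $a^{x_0}ba^{x_1}\cdots ba^{x_t}$ with all $x_l\ge h$ are equivalent to $z$.*

As long as $x_l\ge h+d$ and $l<t$, we can lower $x_l$ by $d$ and raise $x_{l+1}$ by $e$. So if $x_l$ is unbounded among these words, so is $x_{l+1}$, and eventually $x_t$. But $x_t<\omega$.

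*Step 2: for $1\le j\le t$, the word $w_j=b(a^kb)^{j-1}$ has a shift $(-d_j,e_j)$ with $d_j,e_j\ge1$ and $e_j/d_j=(e/d)^j$.*

This holds for $j=1$. Assume it for some $j<t$. Call a triple $(x,y,x')$ *valid* if all its entries are at least $h$ and
$$a^x\,w_j\,a^y\,b\,a^{x'}\,(ba^k)^{t-j-1}\equiv z.$$
The triple $(k,k,k)$ is valid. By Step 1 there are only finitely many valid triples.

For every $y$ fix a shift $v_y=(v_{y,1},v_{y,2})$ of $w_ja^yb$. The *moves* at a triple with middle entry $y$ are
$$A=(-d_j,e_j,0),\qquad B=(0,d,-e),\qquad C_y=(v_{y,1},0,v_{y,2})$$
and their negatives. A move changes each entry by at most $h$. Adding a move to a valid triple gives a valid triple, provided the new entries are at least $h$.

The coordinates of $v_k$ have strictly opposite signs. Otherwise, repeating $C_k$ or $-C_k$ from $(k,k,k)$ would give infinitely many valid triples. Since $w_ja^kb=w_{j+1}$, we may write $v_k=(-d_{j+1},e_{j+1})$ with $d_{j+1},e_{j+1}\ge1$. It remains to compute their ratio. We first show that neighbouring middle entries have parallel shifts.

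> **Claim.** Let $(x,y,x')$ be valid with all entries at least $4h$, and let $F\in\{\pm A,\pm B\}$ change the middle entry to $y'$. Then $v_y$ and $v_{y'}$ are parallel.

Suppose they are not, and write $(1,1)=\alpha v_y+\beta v_{y'}$ with real $\alpha,\beta$. Let $\tau$ grow from $0$ to infinity and round $\tau\alpha$ and $\tau\beta$ to integers, updating one of them at a time. This gives an unbounded walk from $(x,x')$ with steps $\pm v_y$ and $\pm v_{y'}$. Each point of the walk is within $2h$ of some $(x+\tau,x'+\tau)$ in both coordinates, so its coordinates are at least $2h$.

We follow this walk with the two outer entries. A step $\pm v_y$ is the move $\pm C_y$. A step $\pm v_{y'}$ is the sequence of moves $F,\pm C_{y'},-F$, during which all entries stay at least $h$. We obtain infinitely many valid triples, and this contradiction proves the claim.

Now consider the weighted mean of the outer entries,
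$$W=\frac{e_{j+1}\,x+d_{j+1}\,x'}{d_{j+1}+e_{j+1}}.$$
It is unchanged by $C_y$ whenever $v_y$ is parallel to $v_k$. Both $A$ and $B$ raise the middle entry and lower $W$. Per unit gained in the middle entry, they lower $W$ at the rates
$$\frac{e_{j+1}\,d_j}{(d_{j+1}+e_{j+1})\,e_j}\qquad\text{and}\qquad\frac{d_{j+1}\,e}{(d_{j+1}+e_{j+1})\,d}.$$
These rates agree exactly when $e_{j+1}/d_{j+1}=(e_j/d_j)(e/d)$, which is what we want.

Suppose they differ. We will raise the middle entry at the cheaper rate and lower it at the dearer rate, so that the outer entries grow without bound. Let $U\in\{A,B\}$ be the move with the smaller rate $c$, and let $V$ be the negative of the other move. Say $U$ raises the middle entry by $u$ and $V$ lowers it by $u'$. Then $1\le u,u'\le h$. Also $cu\le h$, since $cu$ is the change of $W$ under one move. The potential
$$Z=W+c\,(y-k)$$
is unchanged by $U$, and $V$ increases it by a fixed positive amount.

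Starting from $(k,k,k)$, we perform rounds that maintain the following invariant: the triple is valid, $v_y$ is parallel to $v_k$, and
$$k-u'\le y<k+u,\qquad |x-x'|\le h,\qquad Z\ge k.$$
The invariant gives $W\ge k-cu\ge5h$, so all three entries are at least $4h$. A round has two parts.

1. Apply $V$ if $y\ge k$, and $U$ otherwise. The new triple is valid, and its middle entry $y'$ lies in the required range. By the claim, $v_{y'}$ is parallel to $v_k$.
2. While $|x-x'|>h$, apply $\pm C_{y'}$ with the sign that lowers the larger outer entry and raises the smaller one. Such a move changes $x-x'$ by at least $2$ and at most $2h$, so the loop ends. It does not lower $\min(x,x')$ and does not change $Z$.

The invariant therefore holds again. The move $V$ is used infinitely often, because $U$ raises $y$ and is only used when $y<k$. So $Z$ is unbounded on valid triples, contradicting Step 1. This completes Step 2.

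*Step 3.* We have $(e/d)^t=e_t/d_t$ with $1\le d_t,e_t\le h<2^t$. If $e\ne d$, the numerator or the denominator of $(e/d)^t$ in lowest terms would be at least $2^t$. Hence $e=d$. ■

**Theorem 8 (Star-free Lower Bound)** *Let $m\ge1$ and $h\ge\max(2,m^2)$. There is a sample $D$ of $2m+3$ traces with*
$$\mathrm{ap}(D)\ge(h+1)(m^2+1).$$
*Its traces have length at most $7h(\log_2h+2)$ and at most $2\log_2h+3$ runs. Moreover $N=O(hm+h\log h)$ and $P=O(m^3+h\log h)$. In particular, there are families of samples with $\mathrm{ap}(D)=\Omega(N^{4/3})$ and with $\mathrm{ap}(D)=\Omega(P^{5/3}/\log P)$.*

**Proof** Let $z$ be as in Lemma 7. Put $K=m^2$ and $u_y=a^{h+K-y}\,b\,a^{K+y}$ for $0\le y\le K$. Define
$$D^+=\{z\}\cup\{u_\nu:0\le\nu<m\},\qquad D^-=\{az,za\}\cup\{u_{\mu m}:1\le\mu\le m\}.$$
The bounds on lengths, runs and $N$ are immediate. In the prefix tree, the words $u_y$ share one path of at most $2h$ letters $a$, and each adds at most $2K+1$ states. This gives the bound on $P$.

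Suppose an aperiodic monoid with fewer than $(h+1)(K+1)$ elements is consistent with $D$. Then $a^iba^j\equiv a^{i'}ba^{j'}$ for two distinct pairs in $\{0,\dots,h\}\times\{0,\dots,K\}$. Since $K\le h$, Lemma 7 applies and gives $i+j=i'+j'$.

We may assume that $d=j'-j$ lies in $\{1,\dots,K\}$. Write $d=\mu m-\nu$ with $1\le\mu\le m$ and $0\le\nu<m$. The positive trace $u_\nu$ contains $a^iba^j$. Replacing this interfix by $a^{i'}ba^{j'}$ turns it into the negative trace $u_{\mu m}$. So $u_\nu\equiv u_{\mu m}$, a contradiction.

For $h=m^2$ we get $N=O(m^3)$ and $\mathrm{ap}(D)\ge m^4$. For $h=\lceil m^3/\log m\rceil$ we get $P=O(m^3)$ and $\mathrm{ap}(D)\ge m^5/\log m$. ■

## 4. Upper bounds

### 4.1. Algorithm

The constructions start from a small morphism $\psi:\Sigma^*\to H$ that separates most traces. A *collision* is a pair in $D^+\times D^-$ whose members have the same image. Algorithm 1 repairs the collisions by keeping part of the **IG** unmerged.

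**Algorithm 1:** Turning a hash function into a consistent monoid

> **Input:** A sample $D$ and a morphism $\psi:\Sigma^*\to H$
> **Output:** A congruence $\sim$ on $\Sigma^*$
> $F\leftarrow\emptyset$
> **foreach** collision $(w,w')$ **do** add all interfixes of $w$ to $F$
> Let $u\sim v$ if $u=v$, or if $u,v\notin F$ and $\psi(u)=\psi(v)$

**Lemma 9** *If $\psi$ has fewer than $T$ collisions, for an integer $T\ge1$, then $\Sigma^*/{\sim}$ is a consistent monoid with at most $|H|+(T-1)n^2$ elements. It is aperiodic if $\psi$ is constant on the words longer than $n$.*

**Proof** Every extension of a word outside $F$ is outside $F$, so $\sim$ is a congruence. A positive and a negative trace either have different images, or the positive one lies in $F$. In both cases they are inequivalent. A trace has at most $1+n(n+1)/2\le n^2$ interfixes, which gives the size bound. Under the last assumption, $u^{n+1}\sim u^{n+2}$ for every word $u$. ■

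### 4.2. Traces with few Runs

**Theorem 10 (Few Runs)** *Suppose every trace has at most $r$ runs, and put $L=r+\log n$. Then*
$$\mathrm{mon}(D)=O\big(L^2\min(s^2,\ sn)\big),\qquad \mathrm{ap}(D)=O\big(L^2\min(s^2n,\ sn^{3/2})\big).$$

**Proof** Let $q$ be prime and $\zeta\in\mathbb F_q$. For a word with run lengths $x_0,\dots,x_{\rho-1}$, where $1\le\rho\le r$, let $\psi$ record its first letter, the number $\rho$ and the sum $\sum_lx_l\zeta^l$. The empty word gets a value of its own, and all words with more than $r$ runs share one further value.

The first letter and $\rho$ determine the last letter. In a product $uv$, where $u$ has $\rho$ runs, the sum for $v$ is multiplied by $\zeta^{\rho-1}$ if two runs join and by $\zeta^\rho$ otherwise, and is added to the sum for $u$. So $\psi(u)$ and $\psi(v)$ determine $\psi(uv)$. Thus $\psi$ is a morphism onto a monoid $H$ with at most $2rq+2$ elements.

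Choose $q$ uniformly among the primes in $(Q,2Q]$, and then $\zeta$ uniformly. Two distinct traces can only collide if they have the same first letter and the same number of runs. Their sums then differ by a nonzero integer polynomial in $\zeta$, of degree below $r$ and with coefficients of absolute value at most $n$.

A fixed nonzero coefficient is divisible by at most $\log n/\log Q$ of the $\Omega(Q/\log Q)$ available primes. For the other primes there are fewer than $r$ roots. So the pair collides with probability $O(L/Q)$. For any integer $1\le T\le s$, a suitable $Q=O(Ls^2/T)$ therefore gives some $\psi$ with fewer than $T$ collisions and $|H|=O(L^2s^2/T)$.

Lemma 9 with $T=\lceil s/n\rceil$ gives the first bound. For the second, replace $\psi(w)$ by $(|w|,\psi(w))$ when $|w|\le n$, and by a zero otherwise. This morphism takes at most $n|H|+2$ values. Apply Lemma 9 with $T=\lceil s/\sqrt n\rceil$. ■

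**Corollary 11 (Tight Bound)** *Let $n$ be large and $5\le s\le\sqrt n$. Consider samples of at most $s$ traces, each of length at most $n$ and with at most $2\log_2n+3$ runs. The largest value of $\mathrm{ap}(D)$ among them is $\Omega(s^2n/\log^2n)$ and $O(s^2n\log^2n)$.*

**Proof** The upper bound is Theorem 10. For the lower bound, use Theorem 8 with $h=\lfloor n/(7\log_2n)\rfloor$ and
$$m=\min\big(\lfloor(s-3)/2\rfloor,\ \lfloor\sqrt h\rfloor\big)=\Omega\big(s/\sqrt{\log n}\big).$$
This gives $\mathrm{ap}(D)\ge hm^2=\Omega(s^2n/\log^2n)$. ■

On these samples $\mathrm{mon}(D)=O(s^2\log^2n)$, so aperiodicity cannot be dropped from Theorem 8. Moreover, $\min(s^2n,sn^{3/2})\le(sn)^{4/3}$ for all $s$. As a function of $sn$, the exponent $4/3$ is thus optimal for traces with logarithmically many runs.

### 4.3. Arbitrary Traces

For arbitrary traces we hash by position, using polynomials of degree below $n$. Bounding their number of roots by their degree only recovers the bound $sn^2$. The next lemma saves a factor of about $\sqrt n$ in the field size by also varying the prime.

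**Lemma 12 (A Point with few Zeros)** *Let $n\ge2$ and $1\le T\le R$ be integers. Let $f_1,\dots,f_R$ be nonzero polynomials, not necessarily distinct, of degree below $n$ and with coefficients in $\{-1,0,1\}$. There are a prime $q=O\big((R/T)\sqrt n\,\log(Rn)\big)$ and a point $\zeta\in\mathbb F_q$ at which fewer than $T$ of the $f_i$ vanish.*

Appendix A contains the proof.

**Theorem 13 (Compressing any Interfix-Graph)** *Every sample of at most $s$ traces of length at most $n$ satisfies*
$$\mathrm{mon}(D)\le\mathrm{ap}(D)=O\Big(\min\big(sn^{7/4}\sqrt{\log(sn)},\ \ s^2n^{3/2}\log(sn)\big)\Big).$$
*A consistent aperiodic monoid of this size can be computed in time polynomial in $s$ and $n$.*

**Proof** For $w=\sigma_0\cdots\sigma_{l-1}$, let $p_w(x)$ be the sum of the $x^i$ with $\sigma_i=b$. Then $p_{uv}=p_u+x^{|u|}p_v$. Put $\psi(w)=(|w|,p_w(\zeta))$ if $|w|\le n$, and $\psi(w)=0$ otherwise. This is a morphism with at most $nq+2$ values.

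Only traces $w,w'$ of equal length can collide, and they do so when $p_w-p_{w'}$ vanishes at $\zeta$. List these differences, and pad the list with the constant $1$ to length $R=s^2$. For every integer $1\le T\le s^2$, Lemmas 9 and 12 give
$$\mathrm{ap}(D)\le O\big(s^2n^{3/2}\log(sn)/T\big)+(T-1)n^2.$$
Take $T=1$, or $T=\lceil sn^{-1/4}\sqrt{\log(sn)}\,\rceil\le s^2$.

There are polynomially many pairs $(q,\zeta)$ to try. The classes of $\sim$ can then be listed by breadth-first search from the empty word. ■

The theorem extends to any fixed alphabet, by encoding its letters as binary blocks of equal length.

## 5. Discussion

Better heuristics cannot bring learned monoids down to the size of a prefix tree in general. On the samples of Theorem 4, about half of the **IG** survives every merge order. A learner that must return the monoid of a star-free language can even be forced to return more elements than there are symbols in its data. An acyclic automaton for the same data needs only linearly many states.

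Some improvement is nevertheless always available. For polynomially many traces, Theorem 13 is below the worst-case size of the **IG** by a factor $n^{1/4-o(1)}$, and some merge order achieves this bound. The monoids we construct only fit the sample. We make no claim that they generalise well, or that a particular heuristic finds them.

Our bounds are tight only in the setting of few runs. For arbitrary traces and polynomially many of them, the worst case of $\mathrm{ap}(D)/s$ lies between $n^{3/2}$ and $n^{7/4}$, up to logarithmic factors. For unrestricted monoids, we do not know whether $\mathrm{mon}(D)$ can be superlinear in $N$ or can grow faster than $P^{3/2}$. By Lemma 5, a proof of either would have to go beyond pairwise conflicts.

## Appendix A. A Point with few Zeros

This appendix proves Lemma 12. We use three known facts, in which $c_1,c_2>0$ are absolute constants.

- For large $Q$, the interval $(Q,2Q]$ contains at least $c_1Q/\log Q$ primes $q\equiv2\pmod3$. This follows from the prime number theorem for arithmetic progressions.
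- A monic irreducible integer polynomial of degree $d$ that is neither $x$ nor cyclotomic has a root of modulus at least $1+c_2/(d^2\log6d)$ (Blanksby and Montgomery, 1971).
- For a monic polynomial, the product of $\max(1,|\alpha|)$ over its roots $\alpha$ is at most the Euclidean norm of its coefficient vector (Landau's inequality).

**Proof** Let $Q=\lceil C(R/T)\sqrt n\log(Rn)\rceil$ for a large constant $C$. A *point* is a pair $\pi=(q,\zeta)$, where $q\equiv2\pmod 3$ is a prime in $(Q,2Q]$ and $\zeta\in\mathbb F_q\setminus\{0\}$. There are at least $c_1Q^2/\log Q$ points. Since $3\nmid q-1$, the map $\pi\mapsto\pi^3=(q,\zeta^3)$ permutes them and preserves the multiplicative order of $\zeta$.

Assume that at least $T$ of the $f_i$ vanish at every point. Up to sign, each $f_i$ is a product of monic irreducible integer polynomials. Call such a factor *ordinary* if it is neither $x$ nor cyclotomic.

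*Step 1: removing cyclotomic factors.* Fix $f_i$ and consider the indices $d$ for which the cyclotomic polynomial $\Phi_d$ divides it. The degrees $\varphi(d)$ sum to less than $n$. Splitting at $d=\sqrt n$ gives $\sum_d\varphi(d)/d\le2\sqrt n$.

If $q\nmid d$, then $\Phi_d$ has a root in $\mathbb F_q$ only when $d\mid q-1$. This holds for at most $2Q/d$ of our primes, each contributing at most $\varphi(d)$ roots. At most one of our primes divides $d$, because $\varphi(d)<n\le Q^2$. So the cyclotomic factors of $f_i$ vanish at no more than $4Q\sqrt n+n\le5Q\sqrt n$ points.

Let $\Omega$ be the set of points at which fewer than $T/2$ of the $f_i$ have a vanishing cyclotomic factor. At most $10(R/T)Q\sqrt n$ points lie outside $\Omega$. Since $\log Q\le\log C+O(\log(Rn))$, for large $C$ we get
$$|\Omega|\ge\frac{c_1Q^2}{2\log Q}.\tag{1}$$
If $d=q^jd'$ with $q\nmid d'$, then $\Phi_d(\zeta)=0$ exactly when $\zeta$ has order $d'$. Hence cubing permutes $\Omega$.

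Put $T'=\lceil T/2\rceil$. For each $\pi\in\Omega$ we can choose a set $J(\pi)$ of $T'$ indices and, for each $i\in J(\pi)$, an ordinary factor $g_{i,\pi}$ of $f_i$ that vanishes at $\pi$.

*Step 2: there are many accidental common roots.* For an ordinary factor $g$, let $\rho(g)$ be the largest modulus of a complex root and put $\ell(g)=\log_3\log\rho(g)$. All roots of the $f_i$ have modulus below $2$, since their coefficients lie in $\{-1,0,1\}$. With the bound of Blanksby and Montgomery, all values $\ell(g)$ therefore lie in an interval of length $\Lambda=O(\log n)$.

If $g$ and $\tilde g$ are ordinary and $g(x)$ divides $\tilde g(x^3)$, then the roots of $\tilde g$ are exactly the cubes of the roots of $g$. In that case $\ell(\tilde g)=\ell(g)+1$.

Consider the $|\Omega|T'^2$ triples $(\pi,i,j)$ with $\pi\in\Omega$, $i\in J(\pi)$ and $j\in J(\pi^3)$. Call a triple *accidental* if $g_{i,\pi}(x)$ does not divide $g_{j,\pi^3}(x^3)$. Because cubing permutes $\Omega$, the differences
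$$\ell(g_{j,\pi^3})-\ell(g_{i,\pi})$$
sum to zero over all triples. The difference is at least $-\Lambda$ for an accidental triple, and equals $1$ for any other. So the number $A$ of accidental triples satisfies
$$A\ge\frac{|\Omega|\,T'^2}{\Lambda+1}.\tag{2}$$

*Step 3: there are few accidental common roots.* Fix $i$ and $j$ and put $F(x)=f_j(x^3)$. For each distinct ordinary factor $g$ of $f_i$, write $F=g^\mu G$ with $\mu\ge0$, $G\in\mathbb Z[x]$ and $g\nmid G$.

Let $(\pi,i,j)$ be accidental with $g_{i,\pi}=g$. The monic polynomial $g_{j,\pi^3}(x^3)$ divides $F$ and is coprime to $g$, so it divides $G$. Thus both $g$ and $G$ vanish at $\pi=(q,\zeta)$.

The ring $\mathbb Z[x]/(g,G)$ is finite, of order $\big|\prod_{g(\alpha)=0}G(\alpha)\big|$. Distinct such points give distinct maximal ideals $(q,x-\zeta)$ of this ring, each of index greater than $Q$. By the Chinese remainder theorem, their number $A_g$ satisfies
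$$A_g\log Q\le\log\Big|\prod_{g(\alpha)=0}G(\alpha)\Big|.$$

At a root $\alpha$ of $g$ we have $F^{(\mu)}(\alpha)/\mu!=g'(\alpha)^\mu G(\alpha)$, and $\prod_\alpha g'(\alpha)$ is a nonzero integer. The polynomial $F^{(\mu)}/\mu!$ has degree below $3n$ and at most $n$ terms, with coefficients of absolute value at most $(3n)^\mu$. Therefore
$$A_g\log Q\le\deg g\cdot\big(\log n+\mu\log(3n)\big)+3n\sum_{g(\alpha)=0}\log\max(1,|\alpha|).$$
We now sum over $g$. The degrees sum to less than $n$, and the products $\mu\deg g$ sum to less than $3n$. By Landau's inequality for $f_i$, the last sums total at most $\frac12\log n$. So $\sum_gA_g\log Q\le6n\log(3n)$. Summing over $i$ and $j$ gives
$$A\le\frac{6R^2n\log(3n)}{\log Q}.\tag{3}$$

Together, (1), (2) and (3) imply $Q^2=O\big((R/T)^2\,n\log^2n\big)$, with a constant that does not depend on $C$. For large $C$ this contradicts the choice of $Q$. So at some point, with $q\le2Q$, fewer than $T$ of the polynomials vanish. ■
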